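# Optimal Bayesian Coresets in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian coreset replaces $N$ datapoints by $M$ weighted ones. For inference on a $d$-dimensional Gaussian mean, Manousakas, Xu, Mascolo and Campbell proved a lower bound on the Kullback-Leibler (KL) divergence of the optimal coreset. We determine this divergence itself, including its leading constant, whenever $M\ge 2$ is at most a fixed fraction of $d$ and is small compared with the larger of $N$ and $d$. It exceeds the earlier bound by a factor that is asymptotically at least $N/M$. We also prove finite-sample upper and lower bounds, which match up to constants for $M\le 0.99d$, and extend the lower bound to all isotropic log-concave data. As a consequence, for Gaussian data the smallest coreset with bounded error has size asymptotic to $N$ when $N\le d$, and to $d\log N/(3\log N-2\log d)$ when $N\ge d$.

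## 1 Introduction

The cost of posterior inference grows with the number of observations, so it is attractive to run inference on a short summary of them. Bayesian coresets [9, 3] use a weighted subset of the observations for this purpose. Every coreset construction is limited by the error of the best weighted subset. That error also measures how much can be gained by allowing synthetic points in the summary.

Past work bounds the optimal error from one side at a time. Manousakas et al. [14] gave a lower bound for Gaussian mean inference that grows with dimension, and observed that a single synthetic point is exact in the same model. Campbell [2] treated general models in fixed dimension, obtaining a lower bound of order $\log N$ under regularity and moment conditions. In the other direction, a reweighted uniform subsample of size of order $d\log N$ is exact with high probability in Gaussian and other exponential family models [4, 16]. In the Gaussian model, Carathéodory's theorem gives an exact coreset of size $d+1$. These results leave open both the order of the optimal error for $M\le d$ and the size at which it becomes small.

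The underlying geometric problem is related to sparse approximation in overcomplete dictionaries. That subject has been studied through rate-distortion theory [10], statistical mechanics [17], and the second moment method for sparse regression codes [20]. A coreset differs in that its coefficients range over a simplex and its target is the mean of the dictionary itself. Our proofs borrow several ideas: the projection and union bound of [14], the second moment of a negatively spiked Wishart model [19], truncation of likelihood ratios [8], and the use of concentration to strengthen a weak second moment bound [7].

In this work, we find the optimal error in the setting of [14, Proposition 1]. Theorem 1 gives its exact asymptotics, with no restriction on how quickly $N$ grows relative to $d$. Theorem 2 gives two-sided bounds at finite sample sizes, and Corollary 3 gives the minimum coreset size. Proposition 4 shows that the lower bound does not depend on the data being Gaussian.

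## 2 Bayesian Coresets

Consider data $X_1,\dots,X_N\in\mathbb R^d$, the prior $\theta\sim\mathcal N(0,I_d)$ and the likelihood $\mathcal N(\theta,I_d)$. Multiplying the $n$th log-likelihood by a weight $w_n\ge0$ gives the posterior
$$\pi_w=\mathcal N\left(\frac{\sum_n w_nX_n}{1+\sum_n w_n},\ \frac{I_d}{1+\sum_n w_n}\right).$$
The full posterior $\pi$ has all weights equal to one. The error of the optimal coreset of size $M$ is
$$K_M:=\inf\left\{\mathrm D_{\mathrm{KL}}(\pi_w\|\pi):\ w\ge0,\ \|w\|_0\le M\right\}.$$

### 2.1 High-dimensional data

Except in Proposition 4, the data are i.i.d. $\mathcal N(0,I_d)$. Let $F_k$ be the $\chi^2_k$ distribution function. Proposition 1 of [14] states that for $M<d$, with probability at least $1-\delta$,
$$K_M\ \ge\ \frac12\,\frac{N-M}{N+1}\,F_{d-M}^{-1}\left(\delta\binom NM^{-1}\right).\tag{1}$$
Since $K_N=K_{d+1}=0$, we assume $1\le M\le\min\{d,N-1\}$ and write
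$$r:=d-M+1.$$

## 3 Optimal Coreset Error

The proof of Eq. (1) discards the part of the divergence that compares covariances, and then projects onto the linear span of the selected points. The discarded term, however, penalizes a total weight far from $N$. The relevant problem is therefore to approximate the data mean by a sparse *convex* combination. Fixing the total weight increases the error by a factor $N/M$, and nonnegativity contributes a further constant.

### 3.1 Exact asymptotics

Let $\Phi$ be the standard normal distribution function. Set $\Psi(0):=1$, and for $\gamma>0$ define
$$\Psi(\gamma):=\max_{\tau>0}\ \gamma\tau^2\,e^{1-\gamma\tau^2}\,\Phi(\tau)^{-2\gamma}.\tag{2}$$
This function is continuous and satisfies $1\le\Psi(\gamma)\le4^\gamma$.

**Theorem 1.** *Let $N,d\to\infty$ with $2\le M<N$, $\limsup M/d<1$ and $M=o(\max\{N,d\})$. Then*
$$K_M=(1+o_P(1))\ \Psi\left(\frac Mr\right)\frac{N-M}{2M}\ F_r^{-1}\left(\binom NM^{-1}\right).$$

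The proof is in Supps. A–C. The formula has three regimes, according to the size of $\ell:=\log\binom NM$.

- If $\ell/d\to0$, then $K_M\sim d(N-M)/(2M)$. This is also the error of a uniform subsample with weights $N/M$, so optimization gives no first-order gain.
- If $2\ell/d\to\lambda\in(0,\infty)$, that value is multiplied by the root $t\in(0,1)$ of $t-1-\log t=\lambda$.
- If $\ell/d\to\infty$, then $K_M\sim\Psi(M/r)\,\frac{Nr}{2eM}\,e^{-2\ell/r}$.

The factor $\Psi$ is the cost of nonnegative weights, and it matters only when $M$ is proportional to $d$. For example, it is about $1.48$ at $M=d/2$.

### 3.2 Finite-sample bounds

Define
$$R:=r\,\frac{N-M}{M}\binom NM^{-2/r}.$$

**Theorem 2.** *Let $1\le M\le\min\{d,N-1\}$ and $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$,*
$$K_M\ \ge\ \frac{N}{M+6+\frac6d\log\frac2\delta}\cdot\frac12\,\frac{N-M}{N+1}\,F_r^{-1}\left(\frac\delta2\binom NM^{-1}\right).$$

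*(b) There are $c_\delta,C_\delta>0$, depending only on $\delta$, such that with probability at least $1-\delta$,*
$$c_\delta R\ \le\ K_M\ \le\ C_\delta^{\,d/r}R.$$

Part (a) has the form of Eq. (1) with an additional factor of order $N/M$. Part (b) determines $K_M$ up to constants, uniformly over all $N$, $d$ and $M\le0.99d$. The proof is in Supps. B and C.

### 3.3 Minimum coreset size

**Corollary 3.** *Fix $\varepsilon>0$ and let $N,d\to\infty$. Then $\min\{M:K_M\le\varepsilon\}=(1+o_P(1))M_*$, where*
$$M_*=N\quad\text{if }N\le d,\qquad\qquad M_*=\frac{d\log N}{3\log N-2\log d}\quad\text{if }N\ge d.$$

The proof is in Supp. D. If $N=d^a$ with $a>1$, then $M_*=ad/(3a-2)$, whereas Eq. (1) rules out sizes only up to $d/(2a-1)$. For $N=d^2$, the previous bounds $d/3$ and $d+1$ are thus replaced by the sharp value $d/2$.

The corollary is consistent with [2, Corollary 4.3]. For Gaussian data, the moment condition there requires $M/\chi^2_r$ to have a finite moment of order greater than $M$, which holds only if $3M<d+1$.

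### 3.4 Non-Gaussian data

We now keep the model of Section 2 and change the law of the data. A distribution is *isotropic* if it has mean zero and identity covariance.

**Proposition 4.** *Let the data be i.i.d. from any isotropic log-concave distribution on $\mathbb R^d$, and let $1\le M\le\min\{d,N-1\}$. With probability at least $1-\delta$,*
$$K_M\ge c_\delta^{\,d/r}R,$$
*where $c_\delta>0$ depends only on $\delta\in(0,1)$. In particular, the lower bound on the size in Corollary 3 holds for all such data.*

The proof is in Supp. E. It uses the slicing theorem of Klartag and Lehec [12].

## 4 Conclusion

We determined the optimal coreset error and the minimum coreset size for high-dimensional Gaussian mean inference. Since one pseudopoint is exact in this model, the results also quantify the advantage of pseudocoresets over coresets. Two cases remain less precise. When $M$, $N$ and $d$ are all proportional, we obtain the order of the error but not its constant. When $M/d\to1$, our bounds differ by a factor exponential in $d/r$. The upper bounds prove existence and do not provide an efficient construction.

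# Supplementary Material

## A Technical Results

### A.1 Notation and standard facts

Let $X\in\mathbb R^{d\times N}$ have the data as columns, let $\bar X$ be their mean, and let $\Pi:=I_N-11^T/N$. We write $\mathbb R^I$ for the vectors supported on $I\subseteq[N]$, and $|\cdot|$ for the Euclidean norm. Define
$$\Delta:=\min\left\{|X\Pi p|:\ p\ge0,\ 1^Tp=1,\ \|p\|_0\le M\right\},$$
and note that $X\Pi p=Xp-\bar X$ when $1^Tp=1$. Put
$$\sigma^2:=\frac1M-\frac1N,\qquad h:=\log\frac NM,\qquad v_0:=e^{-2\ell/r},\qquad\varphi(t):=t-1-\log t.$$
Then $Mh\le\ell\le M(h+1)$ and $R=N\sigma^2rv_0$.

The median of $\chi^2_k$ is at most $k$, and $\mathbb P(\chi_k^2>2k+3s)\le e^{-s}$ [13]. The Chernoff bound, the $\chi^2$ density and Stirling's formula give
$$F_k(x)\le(ex/k)^{k/2}\quad(x>0),\qquad ck^{-1/2}\le F_k(kt)\,e^{k\varphi(t)/2}\le1\quad(0<t\le1).\tag{3}$$

Let $H$ be a standard Gaussian $d\times k$ matrix with $k\le d$. Its singular values lie within $\sqrt k+s$ of $\sqrt d$ with probability at least $1-2e^{-s^2/2}$ [5]. Moreover, $1/((H^TH)^{-1})_{11}\sim\chi^2_{d-k+1}$, and $\det H^TH$ is distributed as a product of independent $\chi^2_j$ variables, $d-k<j\le d$ [15].

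### A.2 Reduction to convex combinations

**Lemma 5.** *Let $K^\circ:=N^2\Delta^2/(2(N+1))$ and $b:=\Delta+|\bar X|$. For any data,*
$$\frac{K^\circ}{1+2b^2/d}\ \le\ K_M\ \le\ K^\circ,\tag{4}$$
*and the left side is increasing in $\Delta$. For Gaussian data with $M\ge2$ and $N,d\to\infty$, we have $K_M=(1+o_P(1))N\Delta^2/2$.*

*Proof.* Write $w=Wp$ with $p$ a probability vector, and set $s:=(N+1)/(W+1)-1\in(-1,N]$. The formula for the divergence between Gaussians gives
$$\mathrm D_{\mathrm{KL}}(\pi_w\|\pi)=\frac d2\varphi(1+s)+\frac{y^2}{2(N+1)},\qquad y:=\big|(N-s)X\Pi p-s\bar X\big|\ge N\Delta-|s|b.$$
Taking $s=0$ proves the upper bound. For the lower bound, note that $\varphi(1+s)=\int_0^s\frac{x}{1+x}dx\ge\frac{s^2}{2(N+1)}$. By Cauchy-Schwarz,
$$2(N+1)\mathrm D_{\mathrm{KL}}(\pi_w\|\pi)\ge y^2+\frac{ds^2}2\ge\frac{(y+|s|b)^2}{1+2b^2/d}\ge\frac{N^2\Delta^2}{1+2b^2/d}.$$
Monotonicity in $\Delta$ follows by taking reciprocals.

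For the last claim we need a second lower bound. Let $\beta:=2\Delta b/d$. Since $y^2\ge N^2\Delta^2-2N\Delta b|s|$,
$$K_M\ge K^\circ+\frac d2\inf_{-1<s\le N}\big(\varphi(1+s)-\beta|s|\big)\ge K^\circ-\frac d2\big(\beta+(\beta-1)_+N+\log(N+1)\big).\tag{5}$$
Equal weights on a fixed support give $\Delta^2\le\sigma^2\chi_d^2$. Hence, with probability tending to one, $\Delta^2\le(\frac12+o(1))d$ and $|\bar X|^2=o(d)$, so that $\beta\le1+o(1)$. Consider any sequence of datasets with these properties. Along a subsequence with $\Delta^2/d\to0$, Eq. (4) gives $K_M\sim K^\circ$. Along a subsequence with $\Delta^2/d$ bounded below, $K^\circ$ has order $Nd$, and Eq. (5) gives the same conclusion. $\square$

### A.3 A fixed support

**Lemma 6.** *Fix $I$ with $|I|=m\le M$. Put $r_m:=d-m+1$, $\sigma_m^2:=1/m-1/N$ and $W_I:=\{z\in\mathbb R^I:1^Tz=0\}$. Almost surely there is a unique minimizer $p^I$ of $|X\Pi p|$ over $p\in\mathbb R^I$ with $1^Tp=1$. The squared minimum has law $\sigma_m^2\chi^2_{r_m}$ and is independent of $p^I$. Moreover,*
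$$p^I\overset{\rm law}=1_I/m+\sigma_m\zeta/\chi,$$
*where $\zeta$ is standard Gaussian in $W_I$ and $\chi^2\sim\chi^2_{r_m+1}$ is independent of it.*

*Proof.* The vector $\Pi1_I/m$ has norm $\sigma_m$ and is orthogonal to $W_I$. For $p=1_I/m+z$ with $z\in W_I$, we therefore have $X\Pi p=\sigma_mg+Hz$, where $g\in\mathbb R^d$ and $H:=X|_{W_I}$ are independent and standard Gaussian. The minimizer is $z=-\sigma_mH^+g$. The residual is $\sigma_mg_\perp$, where $g_\perp$ is the component of $g$ orthogonal to the range of $H$.

Given $H$, the variable $|g_\perp|^2$ is $\chi^2_{r_m}$ and is independent of $H^+g\sim\mathcal N(0,(H^TH)^{-1})$. This proves the independence. The law of $H^+g$ is rotation invariant, and each of its coordinates is distributed as a standard normal divided by an independent $\chi$. A rotation invariant law is determined by one coordinate. $\square$

A union bound over supports of size $M$ now gives
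$$\mathbb P(\Delta^2\le\sigma^2x)\le e^\ell F_r(x).\tag{6}$$

### A.4 Setup for Theorem 1

By passing to subsequences, we may assume that
$$M/r\to\gamma\in[0,\infty),\qquad M/d\to\alpha:=\gamma/(1+\gamma),\qquad2\ell/r\to\lambda\in[0,\infty].$$
If $\gamma>0$, the hypothesis $M=o(\max\{N,d\})$ forces $h\to\infty$ and hence $\lambda=\infty$.

Let $t_*:=F_r^{-1}(e^{-\ell})/r\le1$. By Eq. (3), $\varphi(t_*)=2\ell/r+o(1)$. If $\lambda<\infty$, then $t_*$ converges to the root $t_\lambda\in(0,1]$ of $\varphi(t)=\lambda$. If $\lambda=\infty$, then $t_*\sim v_0/e$. By Lemma 5, Theorem 1 amounts to
$$\Delta^2=(1+o_P(1))\,\Psi(\gamma)\,\sigma^2rt_*.\tag{7}$$

## B Lower Bounds

*Proof of Theorem 2(a) and of the lower bound in (b).* Let $s:=\log(2/\delta)$ and $\Delta_0^2:=\sigma^2F_r^{-1}(\delta e^{-\ell}/2)\le\sigma^2d$. By Eq. (6) and the $\chi^2$ tail bound, with probability at least $1-\delta$ we have both $\Delta\ge\Delta_0$ and $|\bar X|^2\le(2d+3s)/N$. On this event, Cauchy-Schwarz gives
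$$(\Delta_0+|\bar X|)^2\le(\sigma^2+1/N)(3d+3s)=(3d+3s)/M.$$
Substituting $\Delta_0$ in the left side of Eq. (4) proves (a). By Eq. (3), $F_r^{-1}(y)\ge(r/e)y^{2/r}$. Applying (a) with $\delta/2$ therefore gives $K_M\ge c_\delta R$ with probability at least $1-\delta/2$. $\square$

*Proof of the lower bound in Eq. (7).* Fix $\varepsilon\in(0,1)$. If $\gamma=0$, use $\varphi((1-\varepsilon)t_*)\ge\varphi(t_*)+\varphi(1-\varepsilon)$. Eqs. (3) and (6) then give $\mathbb P(\Delta^2\le(1-\varepsilon)\sigma^2rt_*)\to0$.

Suppose $\gamma>0$, and put $x:=(1-\varepsilon)\Psi(\gamma)rv_0/e$. A minimizer for $\Delta$ with support exactly $I$ is a local minimizer of the convex problem in Lemma 6, so it equals $p^I$. Let $P_m:=\mathbb P(p^I\ge0)$ for $|I|=m$. The independence in Lemma 6, the inequalities $r_m\ge r$ and $\sigma_m\ge\sigma$, and Eq. (3) give
$$\mathbb P(\Delta^2\le\sigma^2x)\le F_r(x)\sum_{m=1}^M\binom NmP_m\le\big((1-\varepsilon)\Psi(\gamma)\big)^{r/2}\sum_{m=1}^M\left(\frac{2M}N\right)^{M-m}P_m.\tag{8}$$
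Terms with $M-m\ge M/\sqrt h$ are superexponentially small in $d$. For the other terms, $m\sim M$ and $k:=r_m\sim r$ uniformly.

Put $\eta:=m/N\to0$ and $T:=\chi/\sqrt{1-\eta}$. By Lemma 6, $P_m=\mathbb P(\zeta+T1_I/\sqrt m\ge0)$. We compare $T$ with a standard normal $S$ independent of $\zeta$, for which $g:=\zeta+S1_I/\sqrt m$ is standard Gaussian in $\mathbb R^I$.

The event $T^2>d/\sqrt\eta$ has superexponentially small probability. At any $s>0$ with $s^2\le d/\sqrt\eta$, the ratio of the densities of $T$ and $S$ is at most
$$\frac{\sqrt{2\pi}\,s^ke^{\eta s^2/2}}{2^{(k-1)/2}\Gamma(\frac{k+1}2)}\le e^{o(d)}\left(\frac ek\right)^{k/2}s^k\le e^{o(d)}\left(\frac k{em\tau^2}\right)^{k/2}e^{\tau\sqrt m\,s}$$
for every $\tau>0$. Now $\sqrt m\,S=1^Tg$ and $\mathbb E[e^{\tau1^Tg};\,g\ge0]=(e^{\tau^2/2}\Phi(\tau))^m$. Choosing $\tau$ to attain the maximum in Eq. (2) yields $P_m\le e^{o(d)}\Psi(\gamma)^{-r/2}$. Hence the right side of Eq. (8) tends to zero. $\square$

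## C Upper Bounds

### C.1 Equal weights

*Proof of the upper bound in Eq. (7) when $\lambda<\infty$.* Here $M=o(d)$. If $\lambda=0$, the bound $\Delta^2\le\sigma^2\chi^2_d$ suffices. Otherwise $h\to\infty$ and $Mh\sim\lambda d/2$.

Fix $t\in(t_\lambda,1)$. For $|I|=M$, let $e_I:=\Pi1_I/|\Pi1_I|$, and let $E_I$ be the event $|Xe_I|^2\le td$. If $|I\cap J|=k$, then
$$\rho:=|\langle e_I,e_J\rangle|=\frac{|k/M-M/N|}{1-M/N}\le\frac kM+o(1).$$
Put $\beta:=1/t-1$ and $x_\pm:=(2-\rho)(1\pm\rho)/2$. Markov's inequality applied to $\exp\big(-\frac{(2-\rho)\beta}{4}(|Xe_I|^2+|Xe_J|^2)\big)$ gives
$$\mathbb P(E_I\cap E_J)\le e^{(2-\rho)\beta td/2}\big[(1+\beta x_+)(1+\beta x_-)\big]^{-d/2}.$$
Since $(2-\rho)(1+\rho^2)=2-\rho(1-\rho)^2$, we have $x_+^2+x_-^2\le x_++x_-=2-\rho$. The function $\log(1+\beta x)/x=\int_0^\beta(1+sx)^{-1}ds$ is convex and decreasing. Jensen's inequality with weights $x_\pm/(2-\rho)$ therefore shows that the bracket is at least $(1+\beta)^{2-\rho}$. Thus
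$$\mathbb P(E_I\cap E_J)\le e^{-(2-\rho)d\varphi(t)/2}.$$

Two independent uniform supports meet in $k$ points with probability at most $2^Me^{-kh}$. For $Z:=\sum_I\mathbf 1_{E_I}$, Eq. (3) now gives
$$\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le e^{o(d)}\sum_{k=0}^M2^M\exp\left(-kh+\frac{kd\varphi(t)}{2M}\right)=e^{o(d)},$$
because $\varphi(t)<\lambda$. Hence $f(X):=\min_I|Xe_I|$ is at most $\sqrt{td}$ with probability at least $e^{-o(d)}$.

The function $f$ is 1-Lipschitz, so by Gaussian concentration it deviates from its median by $s$ with probability at most $2e^{-s^2/2}$. It follows that $f(X)\le\sqrt{td}+o_P(\sqrt d)$. Finally, $\Delta\le\sigma f(X)$, and we let $t\downarrow t_\lambda$. $\square$

### C.2 A planted distribution

In the remaining cases we plant an accurate coreset in the data and show that this barely changes their law.

Assume $N\ge3M$ and fix $\kappa>1$. Let $\mathcal C$ be a permutation invariant cone contained in
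$$\mathcal C_\kappa:=\{a\in(0,\infty)^M:\ \max_ia_i\le\kappa\min_ia_i\},$$
with standard Gaussian measure $\omega>0$. Every $a\in\mathcal C_\kappa$ satisfies $M|a|^2\le\kappa(1^Ta)^2$.

For $|I|=M$, regard $\mathcal C$ as a subset of $\mathbb R^I$. Put $V_I:=\Pi\mathbb R^I$, and let $\Omega_I$ be the set of unit vectors in $\Pi\mathcal C$. The singular values of $\Pi$ on $\mathbb R^I$ are $1,\dots,1,\sqrt{1-M/N}$. A change of variables in the Gaussian integral shows that $\Omega_I$ occupies a fraction at least $\omega/2$ of the unit sphere of $V_I$.

Given $v\in(0,\frac12]$, define a law $\mathbb Q$ as follows. Draw $I$ uniformly, draw $u$ uniformly from $\Omega_I$, and draw the rows of $X$ independently from $\mathcal N(0,I_N-(1-v)uu^T)$. Given $u$, the density of $X$ relative to its original law is
$$L_u:=v^{-d/2}\exp\left(-\frac{1-v}{2v}|Xu|^2\right).$$
Let $L_I$ be the average of $L_u$ over $\Omega_I$, and let $L$ be the average of $L_I$ over $I$. Unless stated otherwise, expectations use the original law of $X$. A Gaussian integral gives
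$$\mathbb EL_uL_{u'}=\big(1-(1-v)^2\langle u,u'\rangle^2\big)^{-d/2}.\tag{9}$$

Let $I,J$ be independent uniform supports, and put $x:=|J\setminus I|/M$. For an integer $j=\xi M$,
$$\mathbb P(x=\xi)=e^{-\ell}\binom Mj\binom{N-M}j\le\exp\big(-(1-\xi)\ell+2M\xi\log(e/\xi)\big).\tag{10}$$

**Lemma 7.** *There is a constant $C$, depending only on $\kappa$, with the following properties.*

*(i) If $Mh\ge Cd$, then $\mathbb E[L_IL_J;\,x>\frac12]\le1+Cd/(Mh)$.*

*(ii) If $\xi\le\frac12$ and $y:=\max\{\xi,v\}\ge v_0$, then $\mathbb E[L_IL_J;\,x=\xi]\le\omega^{-1}C^d(v_0/y)^{r/4}$.*

*Proof.* Write $u=\Pi a/|\Pi a|\in\Omega_I$ and $u'=\Pi a'/|\Pi a'|\in\Omega_J$, where $|a|=|a'|=1$. The nonzero entries of $a$ and $a'$ lie in $[1/(\kappa\sqrt M),\kappa/\sqrt M]$. Vectors in $V_I$ are constant outside $I$, so
$$\operatorname{dist}(u',V_I)^2\ge\min_c\sum_{n\notin I}(a'_n-c)^2\ge\left(1-\frac{|J\setminus I|}{N-M}\right)\sum_{n\in J\setminus I}a_n'^2\ge\frac x{2\kappa^2}.\tag{11}$$

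(i) Put $T:=\langle\Pi a,\Pi a'\rangle$. Then $|T|\le1$ and $|\langle u,u'\rangle|\le2|T|$. When $x>\frac12$, Eq. (11) gives $1-\langle u,u'\rangle^2\ge1/(4\kappa^2)$, so the quantity in Eq. (9) is at most $e^{8\kappa^2dT^2}$.

Now drop the restriction on $x$, and condition on $a$ and on the multiset of the $N$ entries of $a'$. These entries occur in uniformly random order, and $T$ equals $\sum_na_na'_n$ minus its mean. The summands lie in $[0,\kappa^2/M]$, and their second moments sum to $1/N$.

Randomly permuted entries are negatively associated [11]. Since $a\ge0$, the moment generating function of the sum is at most that of independent summands with the same marginals. Bennett's bound [1] therefore applies. For summands in $[0,b]$ with total variance at most $V$, it gives the two-sided tail bound $2\exp(-\frac z{2b}\log(1+bz/V))$. Hence for $0\le z\le1$,
$$\mathbb P(|T|\ge z)\le2\exp\left(-\frac{Mz}{2\kappa^2}\log\Big(1+\frac{zN}M\Big)\right)\le2\exp\left(-\frac{Mhz^2}{2\kappa^2}\right),$$
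where the last step uses concavity of the logarithm. Integrating this tail gives $\mathbb Ee^{8\kappa^2dT^2}\le1+64\kappa^4d/(Mh)$ whenever $Mh\ge32\kappa^4d$.

(ii) Fix $u'$. On the unit sphere of $V_I$, we can write $1-(1-v)^2\langle u,u'\rangle^2=u^TAu$, where $A$ has eigenvalues $\mu,1,\dots,1$. By Eq. (11),
$$\mu\ge\max\{v,\operatorname{dist}(u',V_I)^2\}\ge y/(2\kappa^2).$$
Integrating $e^{-z^TAz/2}$ in polar coordinates shows that the spherical average of $(u^TAu)^{-M/2}$ is $(\det A)^{-1/2}=\mu^{-1/2}$. Since $u^TAu\ge\mu$, the average of Eq. (9) over $\Omega_I$ is at most $(2/\omega)\mu^{-r/2}$. Together with Eq. (10), this gives
$$\mathbb E[L_IL_J;\,x=\xi]\le\frac2\omega e^{2M}\left(\frac{2\kappa^2v_0^{1-\xi}}y\right)^{r/2}.$$
To finish, note that $v_0^{1-\xi}/y\le(v_0/y)^{1-y}y^{-y}\le2(v_0/y)^{1/2}$. $\square$

*Proof of the upper bound in Theorem 2(b).* Set $v:=A^{d/r}v_0$, where $A$ is a large constant depending only on $\delta$. We claim that
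$$\mathbb P\big(\Delta^2>12\sigma^2vd/\delta\big)\le\delta/2.\tag{12}$$
If $v>\frac12$, this follows from $\Delta^2\le\sigma^2\chi_d^2$ and Markov's inequality.

If $v\le\frac12$, then $Mh\ge\ell-M\ge d(\frac12\log A-1)$, and in particular $N\ge3M$. Take $\mathcal C=\mathcal C_2\supset[1,2]^M$, so that $\omega\ge8^{-M}$. By Lemma 7,
$$\mathbb E(L-1)^2\le\frac C{\frac12\log A-1}+(M+1)(8C)^dA^{-d/4}.$$
For large $A$ this is at most $(\delta/4)^2$, uniformly in $N,M,d$. The probability of any event determined by $X$ then differs by at most $\delta/4$ between the two laws.

Under $\mathbb Q$, write $u=\Pi a$ with $a\in\mathcal C$. The weights $p=a/1^Ta$ give $\Delta^2\le(2/M)|Xu|^2\le3\sigma^2|Xu|^2$, and $|Xu|^2\sim v\chi^2_d$. Markov's inequality now proves Eq. (12).

Outside the event in Eq. (12), Lemma 5 gives $K_M\le(6/\delta)(d/r)A^{d/r}R\le(12A/\delta)^{d/r}R$. $\square$

### C.3 The sharp constant

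We return to the setting of Supp. A.4 with $\lambda=\infty$. Then $v_0\to0$, $Mh/d\to\infty$ and $\sigma^2\sim1/M$. We first choose the cone, using the convention $0^0=1$.

**Lemma 8.** *For each $\varepsilon>0$ there are constants $\kappa,q,B$ and permutation invariant cones $\mathcal C\subseteq\mathcal C_\kappa$ such that $M|a|^2\le q(1^Ta)^2$ on $\mathcal C$, and*
$$\limsup\ (1-\alpha)\alpha^\gamma\omega^{-2/r}<B,\qquad qB\le(1+\varepsilon)\Psi(\gamma).$$

*Proof.* If $\gamma=0$, take $\kappa=q=B=\sqrt{1+\varepsilon}$ and $\mathcal C=\mathcal C_\kappa$. This cone contains $[1,\kappa]^M$, so $\omega^{-2/r}\to1$.

If $\gamma>0$, let $\tau$ attain the maximum in Eq. (2), and let $Y$ be $\mathcal N(\tau,1)$ conditioned to be positive. Stationarity at $\tau$ and integration by parts give
$$\mathbb EY=\tau+\frac{\Phi'(\tau)}{\Phi(\tau)}=\frac1{\gamma\tau},\qquad\mathbb EY^2=1+\tau\mathbb EY=\frac1\alpha.$$
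Let $\nu$ be the law of $\sqrt\alpha\,Y$. The ratio of its second moment to its squared mean is $q_*=\gamma^2\tau^2/\alpha$. Its divergence from $\mathcal N(0,1)$ is
$$D_*=\frac1{2\gamma}-\frac{\tau^2}2-\log\Phi(\tau)-\frac12\log\alpha.$$
Consequently $q_*(1-\alpha)\alpha^\gamma e^{2\gamma D_*}=\Psi(\gamma)$.

Let $\nu_\kappa$ be $\nu$ conditioned on $[\kappa^{-1/2},\kappa^{1/2}]$. Its moment ratio $q_\kappa$ and divergence $D_\kappa$ tend to $q_*$ and $D_*$ as $\kappa\to\infty$. For $q>q_\kappa$, put $\mathcal C:=\{a\in\mathcal C_\kappa:M|a|^2\le q(1^Ta)^2\}$.

By the law of large numbers, with probability tending to one a sample from $\nu_\kappa^{\otimes M}$ lies in $\mathcal C$ and has likelihood ratio at most $e^{M(D_\kappa+o(1))}$ against the standard Gaussian. Hence $\omega\ge e^{-M(D_\kappa+o(1))}$. Take $\kappa$ large, $q$ slightly above $q_\kappa$, and $B$ slightly above $(1-\alpha)\alpha^\gamma e^{2\gamma D_\kappa}$. $\square$

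*Proof of the upper bound in Eq. (7) when $\lambda=\infty$.* Use the cones of Lemma 8 and set $v:=Bv_0/e\to0$. Note that $\omega^{-1}=e^{O(d)}$.

Under $\mathbb Q$, condition on $(I,u)$ and put $U:=V_I\cap u^\perp$. Then $g:=Xu/\sqrt v$ and $H:=X|_U$ are independent and standard Gaussian. With $z_*:=-\sqrt vH^+g$, and $g_\perp$ as in Lemma 6,
$$|X(u+z)|^2=v|g_\perp|^2+|H(z-z_*)|^2\qquad(z\in U).\tag{13}$$
Since $\alpha<1$, the following hold with $\mathbb Q$-probability tending to one:

- the singular values of $H$ lie in $[c\sqrt d,3\sqrt d]$ for a constant $c>0$;
- $|g|^2\le2d$ and $|g_\perp|^2=r+o(d)$, so that $|z_*|=O(\sqrt v)$;
- $(\det H^TH)^{-1/2}$ is at most $d$ times its mean, which is $2^{-(M-1)/2}\Gamma(r/2)/\Gamma(d/2)$.

**Step 1: the planted likelihood.** We bound $L_I$ by $2/\omega$ times the average of $L_{u'}$ over the whole unit sphere of $V_I$. Write $u'=\pm(u+z)/\sqrt{1+|z|^2}$ with $z\in U$. For uniform $u'$, the vector $z$ has density $\Gamma(M/2)\pi^{-M/2}(1+|z|^2)^{-M/2}$.

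If $|z|>v^{1/4}$, then $|z-z_*|\ge|z|/2$. Eq. (13) gives $L_{u'}\le v^{-d/2}e^{-c'd/\sqrt v}\le1$ eventually, for a constant $c'>0$.

If $|z|\le v^{1/4}$, then $\frac{1-v}{v(1+|z|^2)}\ge\frac{1-\sqrt v}v$. By Eq. (13), this region contributes at most
$$v^{-d/2}\,\frac{\Gamma(M/2)}{\pi^{M/2}}\,e^{-(1-\sqrt v)|g_\perp|^2/2}\left(\frac{2\pi v}{1-\sqrt v}\right)^{\frac{M-1}2}(\det H^TH)^{-1/2}\le e^{o(d)}(ev)^{-r/2}\,\frac{\Gamma(M/2)\Gamma(r/2)}{\Gamma(d/2)}.$$
By Stirling's formula, the right side equals $e^{\ell+o(d)}\big((1-\alpha)\alpha^\gamma/B\big)^{r/2}$. Lemma 8 therefore gives a constant $c_1>0$ such that
$$\mathbb Q(L_I\le\Lambda)\to1,\qquad\Lambda:=e^{\ell-c_1d}.$$

**Step 2: comparison of the two laws.** Let $\tilde L$ be the average over $I$ of $L_I\mathbf 1\{L_I\le\Lambda\}$. By Step 1, $\mathbb E\tilde L\to1$. We split $\mathbb E\tilde L^2$ according to the value of $x$.

- Pairs with $x>\frac12$ contribute at most $1+o(1)$, by Lemma 7(i).
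- Pairs with $\sqrt{v_0}\le x\le\frac12$ contribute at most $e^{O(d)}v_0^{r/8}\to0$, by Lemma 7(ii).
- Pairs with $x<\sqrt{v_0}$ contribute at most $\Lambda\,\mathbb P(x<\sqrt{v_0})$, since $\mathbb EL_J=1$. We have $\sqrt{v_0}\,\ell=\frac r2\sqrt{v_0}\log(1/v_0)=o(d)$, so Eq. (10) bounds this by $e^{-c_1d+o(d)}\to0$.

Thus $\tilde L\to1$ in mean square. Since $L\ge\tilde L$ and $\mathbb EL=1$, it follows that $\mathbb E|L-1|\to0$. It now suffices to bound $\Delta$ under $\mathbb Q$.

**Step 3: refitting the weights.** Let $a,b\in\mathbb R^I$ satisfy $\Pi a=u$ and $\Pi b=z_*$. Since $a\in\mathcal C$ and $|a|\ge1$,
$$a_i\ge\frac1{\kappa\sqrt M}\quad(i\in I),\qquad1^Ta\ge\sqrt{M/q}.$$
Also $|b|\le\sqrt2|z_*|$. The vector $a+b$ may have negative entries, and we show that removing them has negligible cost.

Given $|z_*|$, the direction of $z_*$ is uniform in $U$. Each $b_i$ is a linear functional of $z_*$ of norm at most $\sqrt2$, so its conditional fourth moment is at most $12|z_*|^4/(M^2-1)$. The negative part $n:=(a+b)_-$ satisfies $0\le n_i\le b_i^2/a_i$. Therefore
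$$|n|^2\le\kappa^2M\sum_ib_i^4=O_P(v^2).$$

Put $\tilde a:=a+b+n\ge0$. The operator norm of $X$ on $V_I$ is $O_P(\sqrt d)$, so Eq. (13) gives
$$|X\Pi\tilde a|\le\sqrt v\,|g_\perp|+O_P(v\sqrt d)=(1+o_P(1))\sqrt{vr}.$$
Moreover, $1^T\tilde a\ge1^Ta-\sqrt M|b|\ge(1-o_P(1))\sqrt{M/q}$. Taking $p=\tilde a/1^T\tilde a$ yields
$$\Delta^2\le(1+o_P(1))\frac{qvr}M\le(1+\varepsilon+o_P(1))\,\Psi(\gamma)\,\sigma^2r\,\frac{v_0}e.$$
As $\varepsilon$ is arbitrary, this completes the proof of Eq. (7) and of Theorem 1. $\square$

## D Minimum Coreset Size

*Proof of Corollary 3.* Fix a small $\eta>0$. For $M\le(1-\eta)d$, Theorem 2(b) shows that $K_M\to\infty$ in probability if $R\to\infty$, and that $K_M\to0$ in probability if $R\to0$. Recall also that $K_M$ is nonincreasing in $M$.

Suppose $N\le d$, and take $M=\lfloor(1-\eta)N\rfloor$. Then $r\ge\eta d$ and $\ell\le d$, so $R\ge\eta^2e^{-2/\eta}d\to\infty$. The matching upper bound is $K_N=0$.

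Suppose $N\ge d$, so that $d/3\le M_*\le d$. For $d/4\le M\le(1-\eta)d$ we have $\ell=M\log(N/d)+O(d)$, and hence
$$\log R=\log N-\frac{2M}r\log\frac Nd+O_\eta(1)=\frac{\log N}r\left(d+1-\frac{dM}{M_*}\right)+O_\eta(1).$$
This tends to $+\infty$ for $M=\lfloor(1-\eta)M_*\rfloor$. It tends to $-\infty$ for $M=\lceil(1+\eta)M_*\rceil$, provided this value is at most $(1-\eta)d$. If it is larger, then $d+1\le(1+O(\eta))M_*$ and we use $K_{d+1}=0$. Letting $\eta\to0$ finishes the proof. $\square$

## E Log-Concave Data

We use two results about an isotropic log-concave vector $Z\in\mathbb R^n$. First, its density is at most $C^n$. This follows from the bound at the origin in [12, Eqs. (5) and (6)], since the supremum is at most $e^n$ times the value at the origin [6]. Second, $\mathbb P(|Z|\ge Cs\sqrt n)\le e^{-s\sqrt n}$ for $s\ge1$ [18]. In this section, $c$ and $C$ are universal constants that may change from line to line.

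*Proof of Proposition 4.* Fix $I$ with $|I|=M$. Let $X_I$ be the corresponding columns, and put $G=G(X_I):=\|X_I\|_F/\sqrt{Md}$. Fix $p\in\mathbb R^I$ with $1^Tp=1$. The vector $Y:=X\Pi p/|\Pi p|$ is isotropic and log-concave. We first show that
$$\mathbb E\big[G^{M-1};\,|Y|\le s\sqrt d\big]\le(Cs)^d\qquad(s>0).\tag{14}$$

Since $\Pi p$ is nonzero outside $I$, the pair $(Y,X_I)$ has a log-concave density $f(y,x)$. Define
$$A_t(y):=\int_{G(x)>t}f(y,x)\,dx,\qquad B(y):=\int_{G(x)\le2}f(y,x)\,dx.$$
Both functions are at most $C^d$. Since $\mathbb EG^2=1$, we have $\int B\ge3/4$, and therefore $\int\sqrt B\ge C^{-d}$. The Prékopa-Leindler inequality in the variable $x$ gives
$$A_{t/2-1}\big((y+y')/2\big)\ge\sqrt{A_t(y)B(y')}.$$
Integrating over $y'$ yields $A_t(y)\le C^d\,\mathbb P(G>t/2-1)^2$. Apply the tail bound of [18] in dimension $Md$ and use $M\le\sqrt{Md}\le d$. This gives $A_t(y)\le C^de^{-ctM}$ for all $t\ge0$. Hence
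$$\int G(x)^{M-1}f(y,x)\,dx\le C^d\frac{(M-1)!}{(cM)^{M-1}}\le C^d.$$
Integrating over the ball $|y|\le s\sqrt d$, whose volume is at most $(Cs)^d$, proves Eq. (14).

Next, let $\Delta_I$ be the minimum of $|X\Pi p|$ over the affine space $1_I/M+W_I$, and suppose that $\Delta_I\le t\sigma\sqrt d$. For $z$ uniform in the ball of radius $t\sigma/G$ in $W_I$, the mean of $|Xz|^2$ is at most $t^2\sigma^2d$. So $|X\Pi p|\le3t\sigma\sqrt d$ on at least three quarters of the ball of that radius around a minimizer.

Let $\mathsf v$ be the volume of the unit ball in $\mathbb R^{M-1}$. Note that $|\Pi p|^2=\sigma^2+|z|^2$ for $p=1_I/M+z$. Fubini's theorem and Eq. (14) give
$$\begin{aligned}
\mathbb P(\Delta_I\le t\sigma\sqrt d)&\le\frac{4}{3\mathsf v(t\sigma)^{M-1}}\int\mathbb E\big[G^{M-1};\,|X\Pi p|\le3t\sigma\sqrt d\big]\,dp\\
&\le\frac{C^dt^r}{\mathsf v}\int_{\mathbb R^{M-1}}(1+|z|^2)^{-d/2}dz\\
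&=C^dt^r\,\frac{\Gamma(r/2)\,\Gamma(\frac{M+1}2)}{\Gamma(d/2)}\ \le\ C^dt^r.
\end{aligned}$$
For $M=1$ the integrals are point evaluations.

A union bound now gives $\mathbb P(\Delta\le t\sigma\sqrt d)\le e^\ell C^dt^r$. Choose $t\le1$ so that this equals $\delta/2$. By Markov's inequality, $|\bar X|^2\le d/\delta$ with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$, Eq. (4) gives
$$K_M\ge c\,\delta\,N\sigma^2d\,t^2\ge c_\delta^{\,d/r}R.$$
The lower bounds in Supp. D use only this inequality with $d/r$ bounded, so they carry over. $\square$
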